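# Extensions of Galvin's Theorem to Bibranchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the vertex set of a digraph be split into S and T, with no arc from T to S. A bifurcation is an acyclic set of arcs that leaves each vertex of S at most once and enters each vertex of T at most once. Suppose that the arcs are partitioned into k bifurcations and that each arc has a list of k colours. We give an algorithm that colours the arcs from their lists so that each colour class is a bifurcation. It assumes that arcs inside T with the same head have the same list, and likewise arcs inside S with the same tail. The lists of the S–T arcs are arbitrary, so Galvin's theorem is a special case. Without the assumption, we show that lists of size ⌊3k/2⌋ suffice, and that size k+1 suffices if neither S nor T spans parallel arcs. For the undirected analogue, arbitrary lists of size k suffice. Whether they do for all digraphs is left open when k ≥ 3.

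## 1. INTRODUCTION

Let D = (V, A) be a digraph without loops, and let V be split into sets S and T, with no arc from T to S. Parallel arcs are allowed. An arc *covers* a vertex v if v ∈ S is its tail or v ∈ T is its head. So an S–T arc covers both of its ends. Every other arc a is called *inner*. It covers one of its ends, and we denote the other end by p(a).

A *bifurcation* is a set of arcs that contains no directed cycle and covers no vertex twice. Bifurcations are the packing counterpart of the bibranchings of Schrijver [16]. Those that cover all of V are precisely the bibranchings that cover each vertex once.

If D has no inner arcs, a bifurcation is a matching in a bipartite graph. If S is empty, it is a branching. Much of the theory of these two structures carries over to their common generalization. Keijsper and Pendavingh [11] showed this for the running time of the minimum-weight problem. It also holds for colouring. Let χ be the least number of bifurcations into which A can be partitioned, and let Δ be the largest number of arcs covering a vertex. By a theorem of Keijsper (see [17, Chapter 54]), χ ≤ k if and only if Δ ≤ k and no nonempty subset U of S or of T spans more than k(|U| − 1) arcs.

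We study the corresponding list problem:

> *Given:* D, S, T, and a list L(a) of colours for each arc a.
>
> *Find:* a colour in L(a) for each a, such that each colour class is a bifurcation.

We call a solution an *L-colouring*. Let χ_ℓ be the least k such that one exists whenever all lists have size k.

For bipartite matchings, χ_ℓ = χ is Galvin's theorem [8]. For a union of k arborescences, Király and Pap [13] settled the case k = 2, and Kobayashi showed that lists of size 3k/2 + 1 suffice (see [3]). For bifurcations, the only bounds we know of come from viewing them as the common independent sets of two matroids. This gives χ_ℓ ≤ 2χ [1], and χ_ℓ ≤ 2χ − 1 [19].

Our main result is exact, under a condition on the lists of the inner arcs. We write m = |A|.

**Theorem 1.** *Let a partition of A into k bifurcations be given. Suppose that all lists have size k, and that inner arcs covering the same vertex have the same list. Then an L-colouring exists, and one can be found in O(k²m) time.*

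The usual way to colour bibranchings is to colour the S–T arcs first, so that enough colours enter each set, and then to extend on each side. Iwata and Yokoi [9] proved a list version of the first step. With lists, however, the second step fails. Let T = {u, v} span a directed cycle of length two, with list {1, 2} on the arc entering u and list {2, 3} on the arc entering v. If S–T arcs of colours 1 and 3 enter u and v, respectively, no extension exists. Our algorithm therefore colours both kinds of arcs together.

For arbitrary lists we prove the following. Let μ be the largest number of inner arcs with the same tail and the same head.

**Theorem 2.** *An L-colouring exists if each S–T arc has a list of size Δ and either*

(a) *each inner arc has a list of size Δ + μ, or*

(b) *each inner arc has a list of size ⌊3χ/2⌋.*

*In particular, χ ≤ χ_ℓ ≤ χ + 1 if there are no parallel inner arcs.*

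**Theorem 3.** *If χ = 2, then χ_ℓ = 2.*

Theorem 2(a) is the list version, for bifurcations, of the Vizing-type theorems of Frank [7] and Keijsper [10]. The term Δ + μ cannot be lowered, as is shown by a complete digraph with μ-fold arcs and S empty. We have not been able to prove χ_ℓ = χ for all digraphs.

Section 2 describes the algorithm of Theorem 1, and Section 3 bounds its running time. Theorems 2 and 3 are proved in Section 4. In Section 5 we treat the undirected analogue of bibranchings, the connectors of Keijsper and Schrijver [12]. There we obtain exact results for arbitrary lists.

## 2. ALGORITHM

As in [8], the colours are processed one at a time, and each colour class is a kind of stable matching. We find it as a fixed point of a monotone map (cf. Fleiner [6]). Arcs that miss a colour may move down in an ordered partition, an idea used for a single matroid by Lasoń and Lubawski [14]. The new ingredient is a local rule that excludes directed cycles and keeps the map monotone.

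Let B_1, …, B_k be the given bifurcations. If a vertex v is covered by inner arcs, let L(v) be their common list. Otherwise put L(v) = ∅.

The algorithm maintains an integer h(v) for each vertex v. It also maintains an integer *level* λ(a, v) for each uncoloured arc a and each vertex v that a covers. An inner arc has only one level, which we write as λ(a). We say that b is *above* a at v if λ(b, v) > λ(a, v).

Initially h(v) = k for all v, and for a ∈ B_i we put

λ(a, v) = i if v ∈ T,  λ(a, v) = k + 1 − i if v ∈ S.

The following properties will be maintained.

**(P0)** The levels at v are distinct and at most h(v). Inner arcs have level at least 1.

**(P1)** No directed cycle consists of uncoloured inner arcs of equal level.

**(P2)** For each uncoloured S–T arc a = (s, t), the number of unprocessed colours in L(a) exceeds the number of arcs above a at s plus the number of arcs above a at t.

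The levels of S–T arcs are allowed to become zero or negative.

The properties hold initially. For (P2), an S–T arc in B_i has at most i − 1 arcs above it at its tail and at most k − i at its head.

Let c be the next colour to be processed, and put V_c = {v | c ∈ L(v)}. By a *pair* we mean a pair (a, v) such that a is an uncoloured arc covering v and c ∈ L(a). For v ∈ V_c, let g(v) be the largest integer not exceeding h(v) that is not the level of an arc at v. For a set Y of pairs, define

θ_Y(v) = max({1, g(v)} ∪ {λ(a, v) | (a, v) ∈ Y}) if v ∈ V_c,

and θ_Y(v) = ∞ if v ∉ V_c. Define a new set of pairs Φ(Y) by the following rules.

1. If a is inner, the pair (a, v) belongs to Φ(Y) if and only if g(v) < λ(a) ≤ θ_Y(p(a)).
2. If a is an S–T arc with ends v and w, the pair (a, v) belongs to Φ(Y) if and only if Y contains no pair (b, w) with b above a at w.

**Lemma 1.** *There is a set Y of pairs with Φ(Y) = Y.*

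*Proof.* Split Y into Y_S and Y_T, according to whether the vertex of a pair lies in S or in T. Write Y ≼ Y′ if Y_T ⊆ Y′_T and Y_S ⊇ Y′_S. Rule 1 depends increasingly on the pairs on the side of v. Rule 2 depends decreasingly on the pairs on the other side. Hence Φ preserves ≼, and iterating Φ from the least element leads to a fixed point. ∎

For each colour c that occurs in some list, the algorithm does the following.

**Loop**

1. Find Y with Φ(Y) = Y, and put θ = θ_Y. Call a *active at* v if (a, v) ∈ Y.
2. Each vertex with an active arc *selects* its highest active arc. Give the selected arcs colour c.
3. For each v ∈ V_c: if an arc that is still uncoloured has level θ(v) at v, decrease all levels at v by 1. Otherwise, decrease by 1 the levels at v that exceed θ(v).
4. For each v ∈ V_c, decrease h(v) by 1.

If L(v) ≠ ∅, then h(v) is the number of unprocessed colours in L(v). So in steps 1–3 we have 1 ≤ θ(v) ≤ h(v) for all v ∈ V_c. In the next three claims we assume that (P0), (P1) and (P2) hold at the start of the pass.

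**Claim 1.** *An S–T arc selected by one of its ends is selected by both. The selected arcs form a bifurcation.*

*Proof.* Let the S–T arc a, with ends v and w, be selected by v. No arc above a is active at v, so a is active at w by rule 2. Since a is active at v, rule 2 also shows that no arc above a is active at w. So w selects a. It follows that no vertex is covered by two selected arcs.

Now let a be an inner arc selected by v. Then v ∈ V_c, λ(a) > g(v) and λ(a) ≥ 1. As a is the highest active arc at v, we get

θ(v) = λ(a) ≤ θ(p(a)).

A directed cycle consists of inner arcs only. If all its arcs were selected, θ would be constant on it. Its arcs would then have equal level, contrary to (P1). ∎

**Claim 2.** *Suppose that after step 2 an uncoloured arc a has level θ(v) at a vertex v ∈ V_c. Then θ(v) = 1, and a is an S–T arc.*

*Proof.* The arc a is not active at v, for otherwise v would have selected it. So θ(v) is not the level of an arc active at v. Nor is it equal to g(v), which is not the level of any arc at v. Hence θ(v) = 1 > g(v).

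Suppose that a is inner. Then c ∈ L(v) = L(a), so (a, v) is a pair. Moreover, g(v) < λ(a) = 1 ≤ θ(p(a)). So a is active at v by rule 1, a contradiction. ∎

**Claim 3.** *Properties (P0), (P1) and (P2) hold after the pass.*

*Proof.* In both cases of step 3, the levels at v remain distinct and keep their order. They also become at most h(v) − 1, since θ(v) ≤ h(v).

By Claim 2, an uncoloured inner arc a covering v has λ(a) ≠ θ(v) before step 3, and it is lowered if and only if λ(a) > θ(v). Since θ(v) ≥ 1, its level remains positive. This proves (P0).

Suppose that after step 3 there is a directed cycle C of uncoloured inner arcs of level j. Let a be an arc of C that was lowered, and let v be the vertex it covers. The old level of a satisfies

j + 1 > θ(v) ≥ g(v).

In particular, a was not active at v. Since c ∈ L(v) = L(a), rule 1 gives θ(p(a)) ≤ j.

Let b be the arc of C that covers p(a). The old level of b is at least j, and it differs from θ(p(a)). So it exceeds θ(p(a)), and b was lowered too. Continuing around C, we see that either all arcs of C were lowered or none was. In both cases C violated (P1) before the pass. This proves (P1).

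Finally, the numbers of arcs above an S–T arc never increase. So for (P2) it suffices to consider an S–T arc a = (s, t) that has c ∈ L(a) and stays uncoloured. If a was active at t, then t selected an arc above a. If a was not active at t, then by rule 2 an arc above a was active at s, so s selected an arc above a. In both cases, the loss of the colour c is matched by the loss of an arc above a. ∎

When all colours have been processed, (P2) shows that no S–T arc is uncoloured. Each vertex v covered by an inner arc then has h(v) = 0, so by (P0) no inner arc is uncoloured. By Claim 1, the result is an L-colouring.

## 3. COMPLEXITY

We assume that D has no isolated vertices and that the colours are integers between 1 and km. Let m_c be the number of arcs whose list contains c. In the pass for c there are at most 2m_c pairs, and |V_c| ≤ m_c. Each vertex is covered by at most k arcs. Hence steps 2–4, and the computation of g, take O(km_c) time.

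For step 1, start with the least Y in the order ≼. As long as there is a pair on which Y and Φ(Y) disagree, change the membership of that pair in Y. Since Φ is monotone, this preserves Y ≼ Φ(Y). So Y only increases, and each pair is changed at most once.

At each vertex we store the highest level of a pair in Y. Both rules can then be tested in constant time. After a change at v, we update this level and test the S–T arcs covering v again, in O(k) time.

The only inner arcs that need a new test are those with p(a) = v whose level lies between the old and the new value of θ_Y(v). To find them, we keep the inner arcs with c in their list and p(a) ∈ V_c in buckets indexed by (p(a), λ(a)). Since θ_Y(v) moves in one direction only, each bucket is visited at most once.

So the pass takes O(km_c) time. As the numbers m_c sum to km, the total is O(k²m). This completes the proof of Theorem 1.

## 4. ARBITRARY LISTS

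With slightly longer lists on the inner arcs, every proper colouring of the S–T arcs can be extended. The proof uses two known results.

**Edmonds' theorem [4].** *Let R_0, …, R_{q−1} be nonempty sets of vertices of a digraph. Suppose that each nonempty set U of vertices is entered by at least |{i | R_i ∩ U = ∅}| arcs. Then there are disjoint branchings F_0, …, F_{q−1} such that F_i enters exactly the vertices outside R_i.*

**Combinatorial Nullstellensatz [2].** *Let P be a polynomial over a field, of degree Σ d_j, in which ∏ t_j^{d_j} has a nonzero coefficient. If the sets L_j of field elements satisfy |L_j| > d_j, then P is nonzero at some point of ∏ L_j.*

As in the work of Ellingham and Goddyn [5] on planar graphs, the relevant coefficient will be a sum of terms of equal sign. Here the signs agree for the same reason as in the matrix-tree theorem. We write A[U] for the set of arcs spanned by U, and d⁻(v) for the indegree of v.

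**Lemma 2.** *Let H = (W, A) be a digraph without loops, and let f : W → ℤ satisfy f(v) ≥ d⁻(v) for all v. Suppose that*

|A[U]| ≤ Σ_{v∈U} f(v) − min_{v∈U} f(v)  (1)

*for each nonempty U ⊆ W. If each arc entering v has a list of size at least f(v), then the arcs can be coloured from their lists so that each colour class is a branching.*

*Proof.* We may assume that A is nonempty. Add a vertex r with f(r) = 0. For each v ∈ W add f(v) − d⁻(v) arcs from r to v, with arbitrary lists of size f(v). Now each v has indegree f(v), and by (1) each nonempty U ⊆ W is entered by at least min_{v∈U} f(v) arcs.

A *numbering* assigns an integer i(a) to each arc a, in such a way that the arcs entering v receive the numbers 0, …, f(v) − 1. Call it *good* if no directed cycle has all its numbers equal. Edmonds' theorem, with R_i = {v | f(v) ≤ i} for 0 ≤ i < max f, shows that a good numbering exists.

Take a variable t_a for each arc a. We define square matrices M and N, with a column for each arc and a row (v, i) for each v ∈ W and 0 ≤ i < f(v). The nonzero entries in the column of a = (u, v) are the following.

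- In M: the entry t_a^i in each row (v, i), and the entry −t_a^i in each row (u, i).
- In N: the entry t_a^{f(v)−1−i} in each row (v, i).

Put P = det M · det N. Regard the colours as distinct rational numbers, and substitute a colour for each t_a. If two arcs with the same head get the same colour, then N has two equal columns. If a directed cycle is monochromatic, then its columns in M sum to zero. So it suffices to choose colours from the lists with P ≠ 0.

The polynomial P is homogeneous of degree Σ_v f(v)(f(v) − 1). This is also the degree of the monomial

∏_{a=(u,v)} t_a^{f(v)−1}.  (2)

We compute the coefficient of (2) in P.

The terms of det N correspond to the numberings. A numbering i defines a bijection σ from columns to rows, which sends a = (u, v) to (v, i(a)). Its term is sgn(σ) ∏ t_a^{f(v)−1−i(a)}. To obtain (2), this term must be multiplied by the term of det M with monomial ∏ t_a^{i(a)}.

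By linearity in each column, the coefficient of that monomial in det M is itself a determinant. In its matrix, the column of a = (u, v) has a 1 in row (v, i(a)), and a −1 in row (u, i(a)) if this row exists. The determinant equals sgn(σ) det(I − Q), where Q is the matrix of the partial map (v, i(a)) ↦ (u, i(a)).

If the numbering is good, then Q is nilpotent and det(I − Q) = 1. If it is not, the columns of some cycle sum to zero and det(I − Q) = 0. So the coefficient of (2) is the number of good numberings, which is positive. The Combinatorial Nullstellensatz now gives the colouring. ∎

*Proof of Theorem 2.* By Galvin's theorem, the S–T arcs can be coloured from their lists so that arcs with a common end get different colours. Let d(v) be the number of S–T arcs at v. Delete their colours from the list of each inner arc that covers v.

It remains to apply Lemma 2 to the digraph induced by T, and to the reverse of the digraph induced by S. We treat T, and let d⁻ denote the indegree in the induced digraph. So d⁻(v) + d(v) ≤ Δ. If the inner lists had size K, put f(v) = K − d(v). Then f(v) ≥ d⁻(v).

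Let U ⊆ T be nonempty, let z minimize f on U, and put U′ = U∖{z}. We must show that |A[U]| ≤ Σ_{v∈U′} f(v).

(a) Here f(v) ≥ d⁻(v) + μ. At most μ|U′| arcs of A[U] enter z, and at most d⁻(v) enter each v ∈ U′. The inequality follows.

(b) Put k = χ, x = k − d(z) and y = Σ_{v∈U′} (k − d(v)). We may assume that U′ ≠ ∅. Counting arcs by their heads gives |A[U]| ≤ x + y. Since A is a union of k bifurcations, we also have |A[U]| ≤ k|U′|. By the choice of z, y ≥ x|U′|. Hence

|A[U]| − y ≤ min{x, (k − x)|U′|} ≤ |U′| · min{x, k − x} ≤ |U′| · ⌊k/2⌋.

This is the required inequality for K = k + ⌊k/2⌋. ∎

The extension step in (a) does not use that the S–T arcs form a bipartite graph. It applies equally to the matching forests of a mixed graph, considered in [10]. Suppose that each vertex meets at most Δ edges and entering arcs in total, and that arcs have multiplicity at most μ. Then every proper colouring of the undirected edges extends to a colouring into matching forests, from arbitrary lists of size Δ + μ on the arcs.

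*Proof of Theorem 3.* Partition A into bifurcations B_1 and B_2, and give the arcs the initial levels of Section 2. Define an auxiliary digraph with vertex set A as follows.

- If a has level 1 at v, then a points to the arc of level 2 at v, if there is one.
- If a is an inner arc of level 2, then a points to the arc of level 1 at p(a), if there is one.

An S–T arc has level 1 at exactly one of its ends. So the auxiliary digraph has outdegrees at most 1. It is also bipartite, with classes B_1 and B_2. Hence each component of its underlying graph has at most one cycle, and that cycle is even. Such a graph can be properly coloured from lists of size 2.

In this colouring, two arcs covering the same vertex have different colours. Each directed cycle of D contains arcs of both levels. It therefore contains an arc a of level 2 together with the arc of level 1 at p(a), and these two have different colours. ∎

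## 5. CONNECTORS

Let G = (V, E) be an undirected graph without loops, and let V be split into nonempty sets S and T. A set F ⊆ E is a *connector* if each component of (V, F) meets both S and T. It is a *biforest* if it is a forest and each of its components contains at most one S–T edge.

Let G_T be obtained from G by deleting the edges inside S and identifying S to a single vertex. Define G_S similarly. Then F is a biforest if and only if it gives a forest in both G_S and G_T. It is a connector if and only if it contains a spanning tree of each.

**Theorem 4.** *Let each edge of G have a list of k colours.*

(a) *If E is a union of k biforests, then the edges can be coloured from their lists so that each colour class is a biforest.*

(b) *If G has k disjoint connectors, then the edges can be coloured from their lists so that, for each nonempty subset U of S or of T, at least k colours occur on the edges leaving U.*

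Part (a) contains Galvin's theorem and Seymour's theorem on list arboricity [18]. For connectors the S–T edges can be coloured first, and we use the following two results.

**Theorem of Iwata and Yokoi [9].** *For j = 1, 2, let 𝓕_j be a family of subsets of a finite set, and let g_j : 𝓕_j → ℤ satisfy g_j(X) ≤ min{k, |X|}. Suppose that for any two intersecting members X, X′ of 𝓕_j, the sets X ∩ X′ and X ∪ X′ belong to 𝓕_j and*

g_j(X) + g_j(X′) ≤ g_j(X ∩ X′) + g_j(X ∪ X′).

*Then the elements can be coloured from any lists of size k so that each X ∈ 𝓕_j receives at least g_j(X) colours, for j = 1, 2.*

**Rado's theorem [15].** *A finite family of finite sets of vectors has linearly independent representatives if, for every j, any j of the sets together span a space of dimension at least j.*

*Proof of Theorem 4.* In case (a), let E_T be the edge set of G_T. In case (b), let E_T be a union of k disjoint spanning trees of G_T. Define E_S similarly.

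For nonempty U ⊆ T, let X(U) be the set of S–T edges in E_T with an end in U. Let e(U) be the number of edges of E_T inside U, and put

q(U) = |X(U)| + e(U) − k(|U| − 1).

Since E_T is a union of k forests in G_T, we have e(U) ≤ k(|U| − 1) and e(U) + |X(U)| ≤ k|U|. Hence q(U) ≤ min{k, |X(U)|}.

The function q is supermodular on intersecting sets, and the map U ↦ X(U) preserves unions and intersections. So the nonempty sets X(U), with the function g_1(X) = max{q(U) | X(U) = X}, satisfy the hypothesis of Iwata and Yokoi. The same holds on the side of S. We can therefore colour the S–T edges so that each X(U), on either side, receives at least q(U) colours.

We now colour the edges of E_T inside T. The side of S is treated in the same way, and any remaining edges are coloured arbitrarily.

Regard the colours as distinct rationals, and put u(c) = (1, c, …, c^{k−1}). Any k of these vectors are linearly independent. Let Z be the space of maps T → ℚ^k. We represent a coloured edge of E_T by an element of Z as follows.

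- An S–T edge of colour c with end v ∈ T has value u(c) at v, and 0 elsewhere.
- An edge vw inside T of colour c has value u(c) at v, −u(c) at w, and 0 elsewhere.

Since |X({v})| = q({v}) ≤ k, the edges in X({v}) have distinct colours. So the vectors of the S–T edges are linearly independent. Let Z_0 be their span.

Let F be a set of edges of E_T inside T, and let U_1, …, U_s be the vertex sets of the nontrivial components that it forms. The vectors allowed by the lists of the edges in F span a space Z_F. It consists of the maps that vanish outside the sets U_j and sum to zero on each U_j. So

dim Z_F = Σ_j k(|U_j| − 1).

The vectors u(c) of the colours on X(U_j) have rank at least q(U_j). Therefore

dim(Z_F ∩ Z_0) ≤ Σ_j (|X(U_j)| − q(U_j)) = Σ_j (k(|U_j| − 1) − e(U_j)).

Hence the image of Z_F in Z/Z_0 has dimension at least Σ_j e(U_j) ≥ |F|. By Rado's theorem, the edges inside T can be coloured so that the vectors of all edges in E_T are linearly independent.

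A monochromatic cycle of G_T within E_T would give a linear dependence. This proves (a).

In case (b) we have |E_T| = k|T|, so the vectors form a basis of Z. Suppose that fewer than k colours occur on the edges leaving a nonempty set U ⊆ T. Take a nonzero linear form φ on ℚ^k that vanishes on u(c) for each of these colours. Then x ↦ Σ_{v∈U} φ(x(v)) is a nonzero linear form on Z that vanishes on the whole basis. This contradiction proves (b). ∎

Part (b) has no directed counterpart, which is why Theorems 1–3 concern bifurcations. Let S = {r} and T = {v_1, …, v_5}, and put v_0 = v_6 = r. Take the arcs a_i = (v_{i−1}, v_i) and b_i = (v_{i+1}, v_i) for 1 ≤ i ≤ 5. They form two disjoint bibranchings.

Give a_1, a_2, a_3 the lists {1, 2}, {1, 3}, {2, 3}, and do the same for b_3, b_4, b_5. Each of these two triples uses at least two of the three colours. So some a_i and b_j with i ≤ 3 ≤ j get the same colour, and these are the only arcs that enter {v_i, …, v_j}.

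## REFERENCES

1. R. Aharoni, E. Berger, H. Guo, and D. Kotlar, Coloring, list coloring, and fractional coloring in intersections of matroids, *Combinatorica* **45** (2025), Article 46.
2. N. Alon, Combinatorial Nullstellensatz, *Combin. Probab. Comput.* **8** (1999), 7–29.
3. K. Bérczi, T. Schwarcz, and Y. Yamaguchi, List coloring of two matroids through reduction to partition matroids, *SIAM J. Discrete Math.* **35** (2021), 2192–2209.
4. J. Edmonds, Edge-disjoint branchings, in *Combinatorial Algorithms* (R. Rustin, Ed.), Algorithmics Press, New York, 1973, 91–96.
5. M. N. Ellingham and L. Goddyn, List edge colourings of some 1-factorable multigraphs, *Combinatorica* **16** (1996), 343–352.
6. T. Fleiner, A fixed-point approach to stable matchings and some applications, *Math. Oper. Res.* **28** (2003), 103–126.
7. A. Frank, Covering branchings, *Acta Sci. Math. (Szeged)* **41** (1979), 77–81.
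8. F. Galvin, The list chromatic index of a bipartite multigraph, *J. Combin. Theory Ser. B* **63** (1995), 153–158.
9. S. Iwata and Y. Yokoi, List supermodular coloring, *Combinatorica* **38** (2018), 1437–1456.
10. J. Keijsper, A Vizing-type theorem for matching forests, *Discrete Math.* **260** (2003), 211–216.
11. J. Keijsper and R. Pendavingh, An efficient algorithm for minimum-weight bibranching, *J. Combin. Theory Ser. B* **73** (1998), 130–145.
12. J. Keijsper and A. Schrijver, On packing connectors, *J. Combin. Theory Ser. B* **73** (1998), 184–188.
13. T. Király and J. Pap, On the list colouring of two matroids, EGRES Quick Proof 2010-01.
14. M. Lasoń and W. Lubawski, On-line list coloring of matroids, *Discrete Appl. Math.* **217** (2017), 353–355.
15. R. Rado, A theorem on independence relations, *Quart. J. Math. Oxford* **13** (1942), 83–89.
16. A. Schrijver, Min-max relations for directed graphs, *Ann. Discrete Math.* **16** (1982), 261–280.
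17. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.
18. P. D. Seymour, A note on list arboricity, *J. Combin. Theory Ser. B* **72** (1998), 150–151.
19. *A simple polynomial-time list coloring algorithm for intersection of matroids*, preprint, arXiv:2612.48690.
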